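\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand\calE{\mathcal{E}}
\newcommand\calA{\mathcal{A}}
\newcommand\calP{\mathcal{P}}
\newcommand\calR{\mathcal{R}}
\newcommand\calL{\mathcal{L}}
\newcommand\calN{\mathcal{N}}
\newcommand\strat{\mathcal{S}}
\newcommand\R{\mathbb{R}}
\newcommand\N{\mathbb{N}}
\newcommand\E{\mathbb{E}}
\newcommand\one{\mathbf{1}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ad}{ad}

\title{Discrete Mean Field Games with Discontinuous Costs:\\ Existence of Approximate Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
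\maketitle

\begin{abstract}
We study discounted mean field games in continuous time, with finitely many states and actions and Lipschitz transition rates. The cost may be any bounded Borel function of the population distribution, provided that the difference between the costs of two actions in the same state is continuous. We prove that a pure $\eps$-equilibrium exists for every $\eps>0$ in two cases: when the rates are analytic, and when the actions can move the population in every direction at the points where the cost is discontinuous. The second condition is void for continuous costs, so the existence theorem of Doncel, Gast and Gaujal follows. For all other Lipschitz rates, $\eps$-equilibria exist with a public lottery, and the lottery can be necessary even for $C^\infty$ rates. If the differences between actions are also discontinuous, these results hold with an additional error whose constant is optimal. Exact equilibria need not exist, and the existence of $\eps$-equilibria fails in discrete time. When the discontinuities form a null set and the population satisfies a full-rank controllability condition, we also obtain approximate equilibria of all large $N$-player games.
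\end{abstract}

\section{Introduction}

The theory of mean field games goes back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. It describes large populations in which each player reacts to the distribution of the others. This article deals with its discrete version, where each player controls a continuous time Markov chain with finitely many states.

The first existence results for such games \cite{GMS,Gueant} assume that the players choose their jump rates and pay a strictly convex cost for doing so. Doncel, Gast and Gaujal \cite{DGG} removed convexity and let the rates depend on the population. Their main theorem states that a mixed equilibrium exists if the rates are Lipschitz and the costs are continuous in the population distribution. Cecchin and Fischer \cite{CF} obtain relaxed equilibria for compact action sets and continuous rates, and Neumann \cite{Neumann} obtains stationary equilibria. All these results require a continuous cost.

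This requirement excludes natural models. In an epidemic, for instance, the cost of being infected may jump when the hospitals are full. It also looks unavoidable: \cite{DGG} contains a game with one threshold and no equilibrium, and Graber and M\'esz\'aros \cite{GM} give examples of non-existence for first order games. We know of two general ways around the difficulty. One is to assume an order structure. Dianetti, Ferrari, Fischer and Nendel \cite{DFFN} treat discontinuous submodular games in this way, through Tarski's theorem. The other is to change the game, by letting the cost at a discontinuity be any average of its limiting values, as in the endogenous sharing rules of Simon and Zame \cite{SZ}.

We keep the cost as it is, assume no order structure, and look for $\eps$-equilibria. Suppose that
\begin{equation}\label{eq:sep}
c_{i,a}(m)=\ell_{i,a}(m)+f_i(m),
\end{equation}
where $i$ is the state of the player, $a$ her action and $m$ the population distribution. We show that if $\ell$ is continuous, then $f$ can be an \emph{arbitrary} bounded Borel function, possibly discontinuous everywhere. A pure $\eps$-equilibrium exists for every $\eps>0$ if the rates are analytic, which covers constant rates and polynomial infection models. It also exists for Lipschitz rates, if the actions can move the population in every direction at the discontinuity points of the cost. The latter statement contains the existence theorem of \cite{DGG}. For a bounded Borel cost that is not of the form \eqref{eq:sep}, the error increases by an explicit term, with an optimal constant. As in \cite{DGG}, the action set is finite and the rates are Lipschitz throughout.

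The reason behind this result is that the state of a player has inertia. The population can alternate quickly between nearby trajectories on which $f$ takes very different values. The law of a player cannot follow these oscillations, so she only perceives their average. The averaging that a sharing rule postulates is thus produced by the true cost. Since $f$ has no regularity, the population must land \emph{exactly} on each trajectory, and this is where the assumptions on the rates are used.

Our second contribution concerns the remaining Lipschitz rates. We give a game with $C^\infty$ rates and a cost of the form \eqref{eq:sep} that has no $\eps$-equilibrium for small $\eps$. We then show that a finite public lottery restores existence for all Lipschitz rates. Finally, we construct approximate equilibria of the $N$-player games when the discontinuity set has measure zero and the population is controllable in all directions.

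Several of our tools are borrowed. Replacing mixed actions by fast switching is the classical chattering argument, used for continuous costs in \cite{CF}. Interpolation by a partition of unity is a standard device in fixed point theory \cite{Cellina}, and our rule for balancing errors is Blackwell's \cite{Blackwell}. The analytic case of our steering lemma is a variant of the universal inputs of Sussmann \cite{Sussmann} and Sontag \cite{Sontag}, and relies on the accessibility theory of \cite{SJ}; see also Coron's return method \cite{Coron}. Public randomization was used to restore existence in dynamic games by Harris, Reny and Robson \cite{HRR}, and our minimax argument follows the idea of Hart and Schmeidler \cite{HS}.

Section~\ref{sec:cont} presents the model, the existence theorems, their proofs and the examples showing that they are tight. Section~\ref{sec:N} treats games with $N$ players and Section~\ref{sec:finite} treats a finite horizon. Section~\ref{sec:sync} shows that the main theorem fails for synchronous players.

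\section{Discrete Mean Field Games in Continuous Time}\label{sec:cont}

\subsection{Notations and Definitions}

We use the model of \cite{DGG}, without its continuity assumption on the cost.

\paragraph{State and action sets}
The states are $\calE=\{1,\dots,E\}$, with $E\ge2$, and the actions are $\calA=\{1,\dots,A\}$. We write $\Delta=\calP(\calE)$ for the simplex of population distributions, $\Delta_0=\{u\in\R^E:\sum_iu_i=0\}$ for its tangent space, and $|\cdot|$ for the Euclidean norm.

\paragraph{Set of strategies}
A \emph{strategy} is a measurable map $\pi:\R^+\to\calP(\calA)^{\calE}$, where $\pi_{i,a}(t)$ is the probability of playing $a$ in state $i$ at time $t$. The set of strategies is $\strat$. A \emph{rule} is an element $\alpha$ of $\calR=\calA^{\calE}$. A strategy is \emph{simple} if it follows a rule at each time and changes rule finitely often on bounded intervals. Simple strategies are pure.

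\paragraph{Rate matrices}
For each action $a$ and each $m\in\Delta$, $(Q_{ija}(m))_{i,j}$ is a rate matrix, whose $i$-th row we denote by $Q_{i\cdot a}(m)$. When the population uses $\pi$, its distribution $m^\pi$ solves
\[
\dot m(t)=\sum_{i,a}m_i(t)\pi_{i,a}(t)Q_{i\cdot a}(m(t)),\qquad m(0)=m_0 .
\]
Under a rule $\alpha$, the right-hand side is the vector field $b_\alpha(m)=\sum_im_iQ_{i\cdot\alpha(i)}(m)$.

\paragraph{Cost function}
Let $m:\R^+\to\Delta$ be continuous. The law $x$ of a player who uses $\sigma\in\strat$ against $m$ solves
\begin{equation}\label{eq:x}
\dot x(s)=\sum_{j,a}x_j(s)\sigma_{j,a}(s)Q_{j\cdot a}(m(s)).
\end{equation}
If she is in state $i$ at time $t$, her remaining cost is
\[
W_{t,i}(\sigma,m)=\int_t^\infty e^{-\beta(s-t)}\sum_{j,a}x_j(s)\sigma_{j,a}(s)c_{j,a}(m(s))\,ds ,
\]
where $\beta>0$ and $x(t)$ is the unit mass at $i$. We set $V(\sigma,\pi)=\sum_im_{0,i}W_{0,i}(\sigma,m^\pi)$. Our standing assumption is:
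\begin{itemize}
\item[(B)] The rates $Q_{ija}$ are Lipschitz on $\Delta$. The costs $c_{i,a}$ are bounded and Borel.
\end{itemize}
With $B=\max_{i,a,m}|Q_{i\cdot a}(m)|$, all the curves $m^\pi$ and $x$ are $B$-Lipschitz.

\paragraph{Approximate equilibrium}
\begin{definition}
A strategy $\pi$ is an \emph{$\eps$-equilibrium} if
\[
W_{t,i}(\pi,m^\pi)\le W_{t,i}(\sigma,m^\pi)+\eps\qquad\text{for all }t\ge0,\ i\in\calE,\ \sigma\in\strat .
\]
It is an \emph{ex ante $\eps$-equilibrium} if $V(\pi,\pi)\le V(\sigma,\pi)+\eps$ for all $\sigma\in\strat$.
\end{definition}
The first notion implies the second. A \emph{mean field equilibrium} in the sense of \cite{DGG} is an ex ante $0$-equilibrium.

\subsection{Existence of Approximate Equilibria}

Let $D\subset\Delta$ be the set of points at which some $c_{i,a}$ is discontinuous. We say that $m\in\Delta$ is \emph{actuated} if the vectors $b_\alpha(m)-b_{\alpha'}(m)$, $\alpha,\alpha'\in\calR$, span $\Delta_0$. For example, every point is actuated if a player can vary each of her exit rates separately. We use either of two assumptions:
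\begin{itemize}
\item[(H1)] The rates extend to real analytic functions on a neighborhood of $\Delta$ in the hyperplane $\{\sum_im_i=1\}$.
\item[(H2)] Every point of $D$ is actuated.
\end{itemize}
The extent to which the discontinuities depend on the action is measured by
\[
\Gamma(c)=\inf_{\ell\ \text{continuous}}\ \sup_{m,i,a,a'}\big|(c_{i,a}-\ell_{i,a})(m)-(c_{i,a'}-\ell_{i,a'})(m)\big| .
\]
We have $\Gamma(c)=0$ exactly when all the differences $c_{i,a}-c_{i,a'}$ are continuous, that is, when \eqref{eq:sep} holds with $\ell$ continuous.

\begin{theorem}\label{th:main}
Assume (B), and assume (H1) or (H2). For every $\eps>0$, the game has a simple $(\Gamma(c)/\beta+\eps)$-equilibrium. In particular, if the differences $c_{i,a}-c_{i,a'}$ are continuous, it has a pure $\eps$-equilibrium for every $\eps>0$.
\end{theorem}

\begin{corollary}[{\cite[Theorem 1]{DGG}}]\label{cor}
If the rates are Lipschitz and the costs are continuous, there is a mean field equilibrium.
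\end{corollary}

Without (H1) and (H2), the players may need a public signal. A \emph{public lottery} consists of a step $h>0$ and a finitely supported probability $\mu$ on the strategies that are constant on each interval $[kh,(k+1)h)$. A strategy $\pi$ is drawn from $\mu$, and its value on $[kh,(k+1)h)$ is announced at time $kh$. A \emph{deviation} assigns to each such piecewise constant $\pi$ a strategy $\phi(\pi)\in\strat$, whose restriction to $[0,(k+1)h)$ depends only on that of $\pi$, for every $k$. The lottery is an ex ante $\eps$-equilibrium if
\[
\E_\mu\big[V(\pi,\pi)-V(\phi(\pi),\pi)\big]\le\eps\qquad\text{for every deviation }\phi .
\]

\begin{theorem}\label{th:lottery}
Assume only (B). For every $\eps>0$, some public lottery is an ex ante $(\Gamma(c)/\beta+\eps)$-equilibrium.
\end{theorem}

\subsection{Proofs}

\subsubsection{Reduction and Bellman Equation}\label{sec:red}

Let $\eta>0$ and choose a continuous $\ell$ that attains the infimum defining $\Gamma(c)$ up to $\eta$. Put $f_i=\min_a(c_{i,a}-\ell_{i,a})$. Then $f$ is bounded, Borel and continuous outside $D$, and
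\[
0\le c_{i,a}-\ell_{i,a}-f_i\le\Gamma(c)+\eta .
\]
Replacing $\ell+f$ by $c$ therefore increases the gain from any deviation by at most $(\Gamma(c)+\eta)/\beta$. So it suffices to find $\eps$-equilibria when $c=\ell+f$, which we assume in the proofs. The letter $C$ denotes constants that depend only on $E,A,Q,\beta,\ell$ and $\sup|f|$. We set
\[
H_{i,a}(m,v)=\ell_{i,a}(m)+Q_{i\cdot a}(m)\cdot v,\qquad H_i(m,v)=\min_aH_{i,a}(m,v).
\]

\begin{lemma}\label{lem:bellman}
Let $m:\R^+\to\Delta$ be continuous and let $g:\R^+\to\R^E$ be Borel, with $|g|\le\sup|f|$. The equation
\begin{equation}\label{eq:bellman}
\beta v_i(t)-\dot v_i(t)=g_i(t)+H_i(m(t),v(t))\qquad(i\in\calE,\ \text{a.e. }t)
\end{equation}
has a solution $v$ that is bounded by $C$ and $C$-Lipschitz. For each $t$, $v(t)$ is continuous under pointwise convergence of sequences $(m,g)$. Moreover, if $\tilde m:\R^+\to\Delta$ is continuous, $\sigma\in\strat$, and $x$ solves \eqref{eq:x} against $\tilde m$ from state $i$ at time $t$, then
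\begin{multline}\label{eq:ver}
W_{t,i}(\sigma,\tilde m)-v_i(t)=\int_t^\infty e^{-\beta(s-t)}\sum_jx_j\Big[\sum_a\sigma_{j,a}H_{j,a}(\tilde m,v)-H_j(m,v)\Big]ds\\
+\int_t^\infty e^{-\beta(s-t)}\,x\cdot\big(f(\tilde m)-g\big)\,ds .
\end{multline}
\end{lemma}

\begin{proof}
Let $\Lambda=\max_{i,a,m}|Q_{iia}(m)|$. The operator
\[
(\mathcal Tv)_i(t)=\int_t^\infty e^{-(\beta+\Lambda)(s-t)}\big[g_i(s)+H_i(m(s),v(s))+\Lambda v_i(s)\big]ds
\]
is a contraction for the supremum norm, with ratio $\Lambda/(\beta+\Lambda)$. Its fixed point solves \eqref{eq:bellman} and is bounded by $C$, so its derivative is also bounded by $C$. Each iterate $\mathcal T^n0$ is continuous in $(m,g)$, by dominated convergence. The iterates converge uniformly in $(m,g)$, so $v(t)$ is continuous too. To obtain \eqref{eq:ver}, integrate the derivative of $e^{-\beta(s-t)}x(s)\cdot v(s)$ over $[t,\infty)$.
\end{proof}

\subsubsection{Steering the Population}

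A \emph{word} is a finite sequence $w=((\alpha_1,\tau_1),\dots,(\alpha_p,\tau_p))$ of rules and nonnegative durations. Its \emph{length} is $\sum_l\tau_l$. Playing $w$ moves the population from $x$ to
\[
F_w(x)=\varphi^{\alpha_p}_{\tau_p}\circ\dots\circ\varphi^{\alpha_1}_{\tau_1}(x),
\]
where $\varphi^\alpha$ is the flow of $b_\alpha$.

Fix $h\in(0,1/2]$ and a word $w$ of length $\delta\le h^2$. We split the \emph{block} $I_k=[kh,(k+1)h]$ into the \emph{window} $I_k'=[kh,kh+\delta)$ and the remainder $I_k''$. Let $\Theta=\calP(\calR)^{\N}$. This set is convex, and compact for the metric $d(\theta,\theta')=\sum_k2^{-k}|\theta_k-\theta'_k|_1$. For $\theta\in\Theta$, the simple strategy $\pi^\theta$ plays $w$ on each window. On $I_k''$, it plays all the rules in a fixed order, the rule $\alpha$ being used for a time $(h-\delta)\theta_k(\alpha)$. Write $m^\theta=m^{\pi^\theta}$. By Gronwall's lemma, $\theta\mapsto m^\theta$ is continuous for uniform convergence on bounded intervals. We write $x\leadsto y$ if some word of length $\delta$ moves $x$ to $y$.

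Under (H1), let $\calL(x)$ be the span of the values at $x$ of the iterated Lie brackets
\begin{equation}\label{eq:brackets}
\ad_{b_{\gamma_1}}\cdots\ad_{b_{\gamma_s}}(b_\alpha-b_{\alpha'}),\qquad s\ge0,\quad\gamma_1,\dots,\gamma_s,\alpha,\alpha'\in\calR,
\end{equation}
and let $r=\dim\calL(m_0)$.

\begin{lemma}\label{lem:steer}
Suppose either that $K$ is a compact set of actuated points, or that (H1) holds and $K=\Delta$. For every $h\in(0,1/2]$, the word $w$ can be chosen, with length $\delta\in(0,h^2]$, so that the following holds whenever $m^\theta(kh)\in K$.
\begin{itemize}
\item[(a)] For all $\theta',\theta''\in\Theta$ close enough to $\theta$, we have $m^{\theta'}(kh)\leadsto m^{\theta''}(kh+\delta)$.
\item[(b)] In the first case, and also in the second if $r=E-1$, we have $x'\leadsto y$ for all $x',y\in\Delta$ close enough to $m^\theta(kh)$ and $m^\theta(kh+\delta)$ respectively.
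\end{itemize}
\end{lemma}

\begin{proof}[Proof in the actuated case]
It is enough to prove (b). For $p\in\calP(\calR)$, let $F(x,p)$ be the point reached from $x$ by playing the rules in order, each $\alpha$ for a time $\delta p_\alpha$. Since the fields $b_\alpha$ are Lipschitz,
\begin{equation}\label{eq:euler}
\Big|F(x',p)-x-\delta\sum_\alpha p_\alpha b_\alpha(x)\Big|\le C\delta^2\qquad\text{if }|x'-x|\le\delta^2 .
\end{equation}
For $x\in K$, the linear map $q\mapsto\sum_\alpha q_\alpha b_\alpha(x)$ sends $\{q:\sum_\alpha q_\alpha=0\}$ onto $\Delta_0$. By compactness, it has a right inverse $T_x$ whose norm is bounded on $K$. Let $p^0$ be the uniform distribution on $\calR$. There is $\rho>0$ such that $p^0+T_xu\in\calP(\calR)$ for all $x\in K$ and all $u\in\Delta_0$ with $|u|\le\rho$.

Let $w$ be the word associated with $p^0$. Take $x\in K$ and $x',y\in\Delta$ with $|x'-x|\le\delta^2$ and $|y-F(x,p^0)|\le\delta^2$. By \eqref{eq:euler}, the continuous map
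\[
u\longmapsto u-\delta^{-1}\big(F(x',p^0+T_xu)-y\big)
\]
sends the ball of radius $\rho$ of $\Delta_0$ into the ball of radius $C\delta$. Choose $\delta\le h^2$ with $C\delta\le\rho$. Brouwer's theorem gives a fixed point $u$, and then $F(x',p^0+T_xu)=y$.
\end{proof}

\begin{proof}[Proof in the analytic case]
The $b_\alpha$ extend to analytic vector fields on a neighborhood $\Omega$ of $\Delta$ in the hyperplane. In this proof we also allow negative durations, as long as the trajectory stays in $\Omega$.

\textbf{Invariance of $\calL$} -- Let $Y$ be one of the fields \eqref{eq:brackets} and let $\gamma\in\calR$. The function $t\mapsto(d\varphi^\gamma_t(x))^{-1}Y(\varphi^\gamma_t(x))$ is analytic. Its derivatives at $0$ are the vectors $\ad_{b_\gamma}^nY(x)$, which lie in $\calL(x)$. So it takes its values in $\calL(x)$. Applying this to the reversed flow as well, we get
\begin{equation}\label{eq:inv}
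d\varphi^\gamma_t(x)\,\calL(x)=\calL(\varphi^\gamma_t(x)).
\end{equation}
Hence $\calL$ has dimension $r$ at every point reached from $m_0$ by a word.

For a word $w$ with $p$ letters, let $x_l$ be the point reached from $x$ after $l$ letters, and let $P_l$ be the differential of $x\mapsto x_l$. Define
\[
g_l(x)=P_l^{-1}(b_{\alpha_l}-b_{\alpha_{l+1}})(x_l),\qquad G_w(x)=\operatorname{span}\{g_1(x),\dots,g_{p-1}(x)\}.
\]
By \eqref{eq:inv}, $G_w(x)\subset\calL(x)$. Appending letters to $w$ can only enlarge $G_w(x)$. Since a flow preserves its own vector field, $(\partial_{\tau_l}-\partial_{\tau_{l+1}})F_w(x)=P_pg_l(x)$. Therefore:
\begin{equation}\label{eq:rank}
\begin{gathered}
\text{the differential of $F_w(x)$ with respect to the durations,}\\
\text{at fixed total length, has rank }\dim G_w(x)\le\dim\calL(x).
\end{gathered}
\end{equation}

\textbf{Raising the rank at one point} -- Let $x\in\Delta$ and let $w$ have positive durations, with $G_w(x)\ne\calL(x)$. We claim that $G_w(x)$ can be strictly enlarged by appending an arbitrarily short word with positive durations. Put $y=F_w(x)$ and $P=dF_w(x)$. There is a linear form $\lambda$ that vanishes on $PG_w(x)$ but not on $P\calL(x)=\calL(y)$. Choose a field $Y$ of the form \eqref{eq:brackets} with $\lambda(Y(y))\ne0$, and append
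\[
(\gamma_1,t_1),\dots,(\gamma_s,t_s),(\alpha,t),(\alpha',t).
\]
Let $g$ be the vector associated with the last switch. Then $\lambda(Pg)$ is an analytic function of $(t_1,\dots,t_s,t)$ near $0$, and its derivative $\partial_{t_1}\cdots\partial_{t_s}$ at $0$ equals $\lambda(Y(y))$. So it is nonzero for some arbitrarily small positive durations. For these, $g\notin G_w(x)$, which proves the claim.

\textbf{One word for all points} -- We show that some word $w$, with positive durations and length at most $h^2$, satisfies
\begin{equation}\label{eq:univ}
G_w(x)=\calL(x)\qquad\text{for all $x\in\Delta$ such that }\dim\calL(x)=r .
\end{equation}
This is trivial if $r=0$. Otherwise, let $u_w(x)$ be the sum of the squares of the $r\times r$ minors of the matrix with columns $g_l(x)$. This function is analytic near $\Delta$, and vanishes exactly where $\dim G_w(x)<r$.

Suppose that no word works, and start from a one-letter word $w_1$ of length $h^2/2$. Given $w_n$, choose a point $y_n$ where \eqref{eq:univ} fails. Applying the claim at most $r$ times, extend $w_n$ by a length at most $2^{-n-1}h^2$ to a word $w_{n+1}$ with $G_{w_{n+1}}(y_n)=\calL(y_n)$. Then $u_{w_1},\dots,u_{w_n}$ vanish at $y_n$, while $u_{w_{n+1}}$ does not. The ideals $(u_{w_1},\dots,u_{w_n})$ thus form a strictly increasing chain in the ring of germs of real analytic functions along $\Delta$. But by Frisch's theorem \cite[Th\'eor\`eme (I,9)]{Frisch}, the ring of germs of real analytic functions along a compact semianalytic set is Noetherian. This is a contradiction.

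\textbf{Conclusion} -- Take $w$ as in \eqref{eq:univ}, with durations $\tau$ and length $\delta$, and fix $\theta$ and $k$. Let $\Psi(\theta',\tau')$ be the point reached from $m^{\theta'}(kh)$ by the rules of $w$ with durations $\tau'$, where $\sum_l\tau'_l=\delta$. Only $\theta'_0,\dots,\theta'_{k-1}$ matter. We let them vary in the affine hull of $\calP(\calR)$, so that $\Psi$ is analytic near $(\theta,\tau)$ in a finite dimensional affine space.

The point $\Psi(\theta',\tau')$ is reached from $m_0$ by a word of fixed length $kh+\delta$. By \eqref{eq:rank}, $d\Psi$ has rank at most $r$ near $(\theta,\tau)$. By \eqref{eq:rank} and \eqref{eq:univ}, $\partial_{\tau'}\Psi$ has rank $r$ at $(\theta,\tau)$. The constant rank theorem then gives a neighborhood $O$ of $(\theta,\tau)$, on which $\tau'>0$, such that $\Sigma=\Psi(O)$ is an embedded submanifold of dimension $r$.

The map $(\theta',\tau')\mapsto(\theta',\Psi(\theta',\tau'))$, with its second component taken in $\Sigma$, is a submersion at $(\theta,\tau)$. So its image contains a product $U\times\Sigma'$ of neighborhoods of $\theta$ and of $\Psi(\theta,\tau)$. For $\theta''$ close to $\theta$, the point $m^{\theta''}(kh+\delta)=\Psi(\theta'',\tau)$ lies in $\Sigma'$. It is therefore equal to $\Psi(\theta',\tau')$ for some $\tau'$, whatever $\theta'\in U$. This proves (a).

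If $r=E-1$, the map sending $(x',\tau')$ to the pair formed by $x'$ and the endpoint is a submersion into $\Omega\times\Omega$ at $(m^\theta(kh),\tau)$. This proves (b).
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}

We first solve a game in which $f$ is replaced by an average of its values along finitely many nearby arcs. We then make the population travel along these arcs in the right proportions.

\textbf{Choice of the parameters} -- Fix $\kappa>0$ and let
\[
\osc f(x)=\inf_{\rho>0}\,\sup\{|f(y)-f(z)|:y,z\in\Delta,\ |y-x|<\rho,\ |z-x|<\rho\}.
\]
The set $D_\kappa=\{\osc f\ge\kappa\}$ is compact and contained in $D$. Under (H1), take $K=\Delta$ and $\xi=1$. Under (H2), the actuated points form an open subset of $\Delta$ containing $D_\kappa$. We then choose $\xi>0$ such that $K=\{x\in\Delta:\dist(x,D_\kappa)\le2\xi\}$ consists of actuated points. (The distance to the empty set is $+\infty$.) By compactness, for all small $h$ we have $Bh\le\xi$ and
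\begin{equation}\label{eq:osc}
|f(y)-f(x)|\le\kappa\qquad\text{if }\dist(x,D_\kappa)\ge\xi\text{ and }|y-x|\le h .
\end{equation}
Fix such an $h$, with $1/h$ an integer at least $2$, and take $w$ from Lemma~\ref{lem:steer}.

The set $\{\theta:m^\theta(kh)\in K\}$ is compact. Hence there is $\rho_k>0$ such that Lemma~\ref{lem:steer}(a) holds for every $\theta$ in this set and all $\theta',\theta''$ within $\rho_k$ of $\theta$. Choose $0<\rho_k'\le\min(\rho_k,\rho_{k+1})$ so small that
\begin{equation}\label{eq:mesh}
d(\theta,\theta')<\rho'_k\quad\Longrightarrow\quad|\theta_k-\theta'_k|_1\le h\ \text{ and }\ \sup_{I_k}|m^\theta-m^{\theta'}|\le h .
\end{equation}

\textbf{Interpolation of the cost} -- For each $k$, cover $\Theta$ by finitely many open balls of radius $\rho'_k$, with centers $\theta^{k,j}$. Let $(\psi_{k,j})_j$ be a continuous partition of unity subordinate to this cover. Let the \emph{arc} $z_{k,j}$ be the restriction of $m^{\theta^{k,j}}$ to $I_k$, and set
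\[
f^\theta(t)=\sum_j\psi_{k,j}(\theta)f(z_{k,j}(t)),\qquad kh\le t<(k+1)h .
\]
For each $t$, this is a continuous function of $\theta$, because $f$ is evaluated at points that do not depend on $\theta$.

\textbf{Fixed point} -- Let $v^\theta$ be given by Lemma~\ref{lem:bellman} for $(m,g)=(m^\theta,f^\theta)$. Let $\calR_k(\theta)$ be the set of rules $\alpha$ such that, for every $i$, the action $\alpha(i)$ minimizes $a\mapsto H_{i,a}(m^\theta(kh),v^\theta(kh))$. The correspondence
\[
\Phi(\theta)=\{\theta'\in\Theta:\ \theta'_k\text{ is supported by }\calR_k(\theta)\text{ for all }k\}
\]
has nonempty convex values. Its graph is closed, since $m^\theta(kh)$ and $v^\theta(kh)$ are continuous in $\theta$. By the Kakutani--Fan--Glicksberg theorem \cite{Glicksberg}, such a correspondence on a compact convex subset of a locally convex space has a fixed point $\theta^*$. We write $m^*,f^*,v^*$ for the corresponding functions.

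\textbf{Choice of one arc per block} -- Call block $k$ \emph{active} if $m^*(I_k)\subset K$. If it is not active, then $\dist(m^*(t),D_\kappa)\ge\xi$ on $I_k$, so \eqref{eq:osc} and \eqref{eq:mesh} give
\begin{equation}\label{eq:inactive}
|f(m^*(t))-f^*(t)|\le\kappa,\qquad kh\le t<(k+1)h .
\end{equation}
For such a block we set $\vartheta^k=\theta^*$ and $z_k=m^*|_{I_k}$.

For an active block, the vectors $e_{k,j}=\int_{I_k}(f(z_{k,j})-f^*)\,dt$ satisfy
\[
|e_{k,j}|\le Ch,\qquad\sum_j\psi_{k,j}(\theta^*)e_{k,j}=0 .
\]
We go through the active blocks of each interval $[n,n+1]$, $n\in\N$, in order. Let $S$ be the sum of the vectors already selected in this interval. Select $j$ with $\psi_{k,j}(\theta^*)>0$ and $S\cdot e_{k,j}\le0$, and set $\vartheta^k=\theta^{k,j}$ and $z_k=z_{k,j}$. Each selection increases $|S|^2$ by at most $Ch^2$, and there are at most $1/h$ selections. So $|S|\le C\sqrt h$ throughout.

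Let $e(t)=f(z_k(t))-f^*(t)$ on active blocks and $e(t)=0$ elsewhere. We have shown that
\begin{equation}\label{eq:balance}
\Big|\int_t^se(u)\,du\Big|\le C\sqrt h\,(1+s-t)\qquad\text{for all }0\le t\le s .
\end{equation}

\textbf{Joining the arcs} -- We define a simple strategy $\pi$. On $I_k''$, it coincides with $\pi^{\vartheta^k}$. On the window $I_k'$, it plays a word that moves $z_{k-1}(kh)$, or $m_0$ if $k=0$, to $z_k(kh+\delta)$. Such a word exists. If $k=0$, or if neither block $k-1$ nor block $k$ is active, we can use $w$. Otherwise $m^*(kh)\in K$, both $\vartheta^{k-1}$ and $\vartheta^k$ are within $\rho_k$ of $\theta^*$, and Lemma~\ref{lem:steer}(a) applies. By induction on $k$ and \eqref{eq:mesh},
\begin{equation}\label{eq:track}
m^\pi=z_k\ \text{ on }I_k'',\qquad\sup_{t\ge0}|m^\pi(t)-m^*(t)|\le Ch .
\end{equation}
Moreover $|\vartheta^k_k-\theta^*_k|_1\le h$, and $\theta^*_k$ is supported by $\calR_k(\theta^*)$. So in block $k$, the strategy $\pi$ plays rules from $\calR_k(\theta^*)$ except during a time at most $2h^2$.

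\textbf{Gain from a deviation} -- Apply \eqref{eq:ver} with $(m,g,v)=(m^*,f^*,v^*)$ and $\tilde m=m^\pi$. Note that a set of times that has measure at most $2h^2$ in each block contributes at most $Ch$ to $\int_t^\infty e^{-\beta(s-t)}ds$.

Consider the second integral in \eqref{eq:ver}. By \eqref{eq:inactive} and \eqref{eq:track}, the function $f(m^\pi)-f^*-e$ has norm at most $\kappa$ outside the windows, and at most $C$ on them. Since $x$ is $B$-Lipschitz, the derivative of $e^{-\beta(s-t)}x(s)$ is bounded by $Ce^{-\beta(s-t)}$. Integrating the term $e$ by parts and using \eqref{eq:balance}, we find
\begin{equation}\label{eq:second}
\Big|\int_t^\infty e^{-\beta(s-t)}\,x\cdot\big(f(m^\pi)-f^*\big)\,ds\Big|\le\frac\kappa\beta+C\sqrt h .
\end{equation}

Now consider the first integral. The functions $H_{j,a}$ are uniformly continuous on bounded sets. So for $s\in I_k$, both $H_{j,a}(m^\pi(s),v^*(s))$ and $H_{j,a}(m^*(s),v^*(s))$ are within $\omega(h)$ of $H_{j,a}(m^*(kh),v^*(kh))$, where $\omega(h)\to0$ and $\omega$ depends only on the data. The bracket in \eqref{eq:ver} is thus at least $-2\omega(h)$ for every $\sigma$. For $\sigma=\pi$, it is at most $2\omega(h)$ whenever $\pi$ plays a rule from $\calR_k(\theta^*)$, and at most $C$ otherwise.

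Subtracting the identities \eqref{eq:ver} for $\pi$ and for $\sigma$, we obtain, for all $t$, $i$ and $\sigma$,
\begin{equation}\label{eq:final}
W_{t,i}(\pi,m^\pi)-W_{t,i}(\sigma,m^\pi)\le\frac{2\kappa+4\omega(h)}\beta+C\sqrt h .
\end{equation}
Choosing first $\kappa$ and then $h$ small makes this less than $\eps$. \qed

\subsubsection{Proof of Corollary~\ref{cor}}

Here $D=\emptyset$ and $\Gamma(c)=0$, so Theorem~\ref{th:main} gives a $1/n$-equilibrium $\pi^n$ for each $n$. The set $\strat$ is weakly sequentially compact, and for continuous costs $V$ is weakly continuous on $\strat\times\strat$ \cite[Proposition 1]{DGG}. Any weak limit point $\pi$ of $(\pi^n)$ then satisfies $V(\pi,\pi)\le V(\sigma,\pi)$ for all $\sigma$. \qed

\subsubsection{Proof of Theorem~\ref{th:lottery}}

Choose $T$ so that the costs incurred after $T$ change the gain from any deviation by at most $\eps/2$. Let $V_T$ be the cost incurred before $T$. In this proof, constants may depend on $T$. Let $h=T/n$, and let $\calN$ be a finite $h$-net of $\calP(\calA)^{\calE}$. We identify $\calN^n$ with the strategies that take a value $\pi_k\in\calN$ on $[kh,(k+1)h)$ for $k<n$, and a fixed value after $T$. A map $\phi:\calN^n\to\calN^n$ is \emph{delayed} if $\phi(\pi)_k$ depends only on $\pi_0,\dots,\pi_{k-1}$.

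\textbf{A delay costs little} -- Given a deviation $\phi$, let $\phi'(\pi)_0$ be a fixed element of $\calN$. Let $\phi'(\pi)_{k+1}$ be a point of $\calN$ within $h$ of the average of $\phi(\pi)$ over block $k$. Then $\phi'$ is delayed. The strategies $\sigma=\phi(\pi)$ and $\sigma'=\phi'(\pi)$ satisfy
\[
\sup_{t\le T}\Big|\int_0^t(\sigma-\sigma')\,ds\Big|\le Ch .
\]
Let $x$ and $x'$ be the corresponding laws against $m^\pi$, started at $m_0$. The functions $x'_iQ_{i\cdot a}(m^\pi)$ are $C$-Lipschitz. An integration by parts and Gronwall's lemma give $|x-x'|\le Ch$ on $[0,T]$. Hence
\[
V_T(\sigma,\pi)-V_T(\sigma',\pi)=\int_0^Te^{-\beta t}\sum_{i,a}x'_i\,\ell_{i,a}(m^\pi)\,(\sigma_{i,a}-\sigma'_{i,a})\,dt+O(h).
\]
The term $f$ does not appear in this integral, because it does not depend on the action. The functions $e^{-\beta t}x_i'\ell_{i,a}(m^\pi)$ belong to a fixed bounded equicontinuous family, so they are uniformly approximated by Lipschitz functions. A second integration by parts shows that the integral tends to $0$ with $h$, uniformly in $\phi$ and $\pi$.

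\textbf{Minimax} -- Consider the finite zero-sum game in which the minimizer chooses $\pi\in\calN^n$, the maximizer chooses a delayed $\phi$, and the payoff is $V_T(\pi,\pi)-V_T(\phi(\pi),\pi)$. Fix a mixed strategy $\nu$ of the maximizer. For a given $\pi$, let $x^\phi$ be the law of a player who uses $\phi(\pi)$ against $m^\pi$, and put
\[
\bar x=\E_\nu[x^\phi],\qquad\bar z_{i,a}=\E_\nu[x_i^\phi\,\phi(\pi)_{i,a}].
\]
Because the maps $\phi$ are delayed, $\bar x(kh)$ and $\bar z(kh)$ depend only on $\pi_0,\dots,\pi_{k-1}$. We can therefore choose $\pi_k\in\calN$ recursively so that $|\bar z_{i,a}-\bar x_i\pi_{i,a}|\le h$ at time $kh$. The same bound then holds with $Ch$ on all of $[0,T)$.

We have $\dot{\bar x}=\sum_{i,a}\bar z_{i,a}Q_{i\cdot a}(m^\pi)$. So, up to an error $O(h)$, $\bar x$ solves the linear equation \eqref{eq:x} with $\sigma=\pi$ and $m=m^\pi$, whose solution is $m^\pi$. By Gronwall's lemma, $|\bar z_{i,a}-m^\pi_i\pi_{i,a}|\le Ch$ on $[0,T)$. Since $c$ is bounded, the expected payoff of $\pi$ against $\nu$ is at most $Ch$.

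By the minimax theorem, some $\mu\in\calP(\calN^n)$ guarantees a payoff at most $Ch$ against every delayed $\phi$. By the first step, for small $h$ it guarantees $\eps/2$ against every deviation. \qed

\subsection{Tightness of the Assumptions}\label{sec:tight}

In the \emph{relocation model}, $\calA=\calE$ and a player who plays $a$ moves to state $a$ at rate one. Thus $Q_{ija}=\one_{j=a}-\one_{j=i}$, and both (H1) and (H2) hold. We take $m_0$ uniform, and we let $a^*(m)$ be the smallest index that minimizes $m_a$.

\begin{proposition}\label{prop:tight}
\begin{itemize}
\item[(i)] In the relocation model with $c_{i,a}(m)=\one_{i\ne a^*(m)}$, we have $\Gamma(c)=0$ and there is no mean field equilibrium.
\item[(ii)] In the relocation model with $c_{i,a}(m)=\one_{a\ne a^*(m)}$, we have $\Gamma(c)\le1$. No strategy and no public lottery is an ex ante $\eps$-equilibrium for $\eps<(1-1/E)/\beta$.
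\item[(iii)] There is a game with three states, $C^\infty$ rates and $\Gamma(c)=0$ in which, for small $\eps$, no strategy is an ex ante $\eps$-equilibrium.
\end{itemize}
\end{proposition}

By (i), $\eps$ cannot be taken equal to $0$ in Theorem~\ref{th:main}. By (ii) with $E$ large, the term $\Gamma(c)/\beta$ in Theorems~\ref{th:main} and~\ref{th:lottery} cannot be multiplied by any constant smaller than one. By (iii), analytic cannot be replaced by $C^\infty$ in (H1), and the lottery in Theorem~\ref{th:lottery} cannot be dispensed with.

\begin{proof}
(i) A player who mixes uniformly keeps a uniform law and pays $(1-1/E)/\beta$. The population pays $\int_0^\infty e^{-\beta t}(1-\min_am^\pi_a(t))\,dt$, which is larger unless $m^\pi$ is always uniform. In that case $a^*(m^\pi(t))=1$ for all $t$, and always playing $1$ is strictly better.

(ii) Taking $\ell=0$ gives $\Gamma(c)\le1$. A player who plays $a^*(m^\pi(t))$ pays nothing, and this deviation is also available under a lottery. Write $m=m^\pi$, $p_a=\sum_im_i\pi_{i,a}$ and $y=\min_am_a$. Then $\dot m_a=p_a-m_a$. At almost every time, $\dot y=\dot m_a$ for every minimizing $a$, so $p_{a^*(m)}=\dot y+y$. As $y\le y(0)=1/E$,
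\[
\int_0^\infty e^{-\beta t}p_{a^*(m)}\,dt=-\frac1E+(1+\beta)\int_0^\infty e^{-\beta t}y\,dt\le\frac1{E\beta}.
\]
Hence $V(\pi,\pi)\ge(1-1/E)/\beta$ for every $\pi$.

(iii) Let $\chi:[0,1]\to[0,1]$ be $C^\infty$, zero on $[0,1/2]$ and positive elsewhere. All players start in state $3$, and states $1$ and $2$ are absorbing. Under action $a\in\{1,2\}$, a player in state $3$ moves to $a$ at rate $(1+\chi(m_3))/2$, and to the other absorbing state at rate $(1-\chi(m_3))/2$. She pays $1$ if $m_3\le1/2$ and she is in the more populated of the states $1$ and $2$, ties going to state $1$. Otherwise she pays $0$.

Under any $\pi$, $m_3(t)=e^{-t}$ and $m_1-m_2$ is constant after time $\ln2$. So the costly state $i^*$ does not change after that time, and $m_{i^*}(t)\ge(1-e^{-t})/2$. Let $\zeta=\int_0^1\chi(u)\,du>0$. A player who always plays $3-i^*$ has $x_{i^*}(t)=(1-e^{-t}-\zeta)/2$ for $t\ge\ln2$. She gains at least $\zeta2^{-\beta}/(2\beta)$.
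\end{proof}

\section{Approximate Equilibria of Finite Games}\label{sec:N}

In the game with $N$ players, Player~$n$ has a state $X_n(t)$ and plays an action $A_n(t)$. Let $M^N(t)$ be the empirical distribution of the states, and assume that $M^N(0)\to m_0$ in probability. Player~$n$ jumps from $i$ to $j$ at rate $Q_{ijA_n(t)}(M^N(t))$, and her cost is
\[
\E\int_0^\infty e^{-\beta t}c_{X_n(t),A_n(t)}(M^N(t))\,dt .
\]
We allow her to deviate to any progressively measurable action process, so she may use the whole history of the game.

For continuous costs, mean field equilibria give approximate equilibria of this game \cite{DGG,CF}. For Borel costs, a further assumption is needed to relate the two games: $M^N$ only visits rational points, where $c$ can be unrelated to its other values.

\begin{theorem}\label{th:N}
Assume (B), and assume that $D$ has Lebesgue measure zero in $\Delta$. Assume also either (H2), or (H1) with $\dim\calL(m_0)=E-1$. For every $\eps>0$, there are a simple strategy $\pi$ and an integer $N_0$ such that $\pi$ is a $(\Gamma(c)/\beta+\eps)$-equilibrium of the mean field game and, for all $N\ge N_0$, no player gains more than $\Gamma(c)/\beta+\eps$ by deviating when everybody else uses $\pi$.
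\end{theorem}

\begin{proof}
The reduction of Section~\ref{sec:red} applies to both games, so let $c=\ell+f$. We repeat the construction of Section~\ref{sec:proof} with arcs that avoid $D$.

By Lemma~\ref{lem:steer}(b) and compactness, there is $\eta_k>0$ with the following property. If $m^\theta(kh)\in K$, then $x'\leadsto y$ for all $x',y\in\Delta$ within $\eta_k$ of $m^\theta(kh)$ and $m^\theta(kh+\delta)$ respectively. Put $\eta_k'=\frac12\min(h,\eta_k,\eta_{k+1})$. Decrease $\rho'_k$ so that the last bound in \eqref{eq:mesh} holds with $\eta'_k$ in place of $h$.

Under $\pi^{\theta^{k,j}}$, the flow from time $kh+\delta$ to a time $t\in I''_k$ is a bi-Lipschitz map of $\Delta$ into itself. So the preimage of $D$ is a null set. By Fubini's theorem, the trajectory from almost every starting point is outside $D$ for almost all $t\in I_k''$. We redefine $z_{k,j}$ on $I_k''$ as such a trajectory, chosen to stay within $\eta'_k$ of $m^{\theta^{k,j}}$.

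Now carry out the rest of the construction with these arcs. Whenever $\psi_{k,j}(\theta^*)>0$, the arc $z_{k,j}$ is within $\min(h,\eta_k,\eta_{k+1})$ of $m^*$. Hence \eqref{eq:inactive} still holds. The arcs can be joined in every window that begins or follows an active block, including the first window, by the choice of $\eta_k$. So \eqref{eq:balance}--\eqref{eq:final} remain valid. In addition, on $I_k''$ we have $\osc f(m^\pi)=0$ almost everywhere if block $k$ is active, and $\osc f(m^\pi)<\kappa$ if it is not. Therefore
\begin{equation}\label{eq:avoid}
\int_0^\infty e^{-\beta t}\osc f(m^\pi(t))\,dt\le\frac\kappa\beta+Ch .
\end{equation}

For each $N$, let one player use an arbitrary action process while the others use $\pi$. Denote her state by $X$ and her action by $A$. Following Kurtz \cite{Kurtz}, write $M^N(t)-M^N(0)$ as the sum of three terms: the integral of the mean field drift of $\pi$ at $M^N$, an error of norm at most $Ct/N$ due to this player, and a martingale with second moment at most $Ct/N$. By Gronwall's lemma, $M^N(t)\to m^\pi(t)$ in probability for each $t$.

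By Dynkin's formula and \eqref{eq:bellman}, her cost minus $\E[v^*_{X(0)}(0)]$ equals
\[
\E\int_0^\infty e^{-\beta s}\Big[H_{X,A}(M^N,v^*)-H_X(m^*,v^*)+f_X(M^N)-f^*_X\Big]ds .
\]
Replace $M^N$ by $m^\pi$ in this expression. By \eqref{eq:avoid} and Fatou's lemma, the error is at most $\kappa/\beta+Ch+o(1)$ as $N\to\infty$. What remains is the right-hand side of \eqref{eq:ver} at $t=0$, with
\[
x_j(s)=\mathbb P(X(s)=j),\qquad\sigma_{j,a}(s)=\mathbb P(A(s)=a\mid X(s)=j).
\]
The estimates leading to \eqref{eq:final} use nothing about $x$ except that it is a $B$-Lipschitz curve in $\Delta$, which is true here. Applying them to the deviation and to $\pi$, we see that the gain is at most
\[
\frac{4\kappa+4\omega(h)}\beta+C\sqrt h+o(1).
\]
The sequence of players and deviations was arbitrary. It remains to choose $\kappa$, then $h$, then $N_0$.
\end{proof}

\section{Finite Horizon Case}\label{sec:finite}

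Suppose now that the game stops at time $T$, that costs are not discounted, and that a player in state $i$ pays a terminal cost $\bar c_i(m(T))$. Equilibria are defined as before, for $t\le T$.

\begin{theorem}
Assume (B), assume (H1) or (H2), and let $\bar c$ be continuous. For every $\eps>0$, the finite horizon game has a simple $(T\,\Gamma(c)+\eps)$-equilibrium.
\end{theorem}

\begin{proof}
The reduction of Section~\ref{sec:red} now costs $T(\Gamma(c)+\eta)$. In Section~\ref{sec:proof}, take $h=T/n$ and $\Theta=\calP(\calR)^n$. Let $v^\theta$ solve \eqref{eq:bellman} with $\beta=0$ and $v^\theta(T)=\bar c(m^\theta(T))$. By Gronwall's lemma, it is uniformly bounded, uniformly Lipschitz, and continuous in $\theta$. Select the arcs in a single pass through the $n$ blocks, which gives $|S|^2\le CTh$. The identity \eqref{eq:ver} acquires the term $x(T)\cdot(\bar c(m^\pi(T))-\bar c(m^*(T)))$, which tends to $0$ with $h$ by \eqref{eq:track}. The other estimates are unchanged, with $T$ in place of $1/\beta$ and constants that may depend on $T$ and $\bar c$.
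\end{proof}

The continuity of $\bar c$ cannot be dropped. Take the relocation model with two states, $c=0$ and $\bar c_i(m)=\one_{i\ne a^*(m)}$. The population pays at least $1/2$, while a player who always plays $a^*(m^\pi(T))$ pays $e^{-T}/2$.

\section{Synchronous Players}\label{sec:sync}

For continuous costs, \cite{DGG} proves existence in discrete time as well. Theorem~\ref{th:main} has no such counterpart. Consider two states and two actions, and let action $a$ lead to state $a$ at the next step. The transition probabilities are constant, and the actions move the population in every direction. Let the cost be $\one_{i\ne a^*(m)}$, with weight $(1-\lambda)\lambda^t$ at step $t$, where $0<\lambda<1$.

Whatever its strategy, the population pays at least $1/2$ on average at each step. A single player can be in state $a^*(m(t))$ at every step $t\ge1$, and then pays nothing after step $0$. So there is no ex ante $\eps$-equilibrium for $\eps<\lambda/2$. In continuous time, the same cost admits $\eps$-equilibria for every $\eps>0$, because the population can change the identity of the less crowded state faster than a player can move.

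\section{Conclusions}

In continuous time, with Lipschitz rates and bounded Borel costs, approximate equilibria exist as soon as the differences between the costs of the actions are continuous. They can be taken deterministic and pure when the rates are analytic or when the discontinuity points are actuated. For other rates, a finite public lottery is sufficient and is sometimes necessary.

Two questions are left open. The first is to characterize the rates for which no lottery is needed, whatever the bounded Borel function $f$ in \eqref{eq:sep}. The second is to allow discontinuous rates, as in models with hard capacity constraints, where the trajectory of the population must itself be defined by a differential inclusion.

\begin{thebibliography}{99}
\bibitem{Blackwell} D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 6:1--8, 1956.
\bibitem{CF} A.~Cecchin and M.~Fischer. Probabilistic approach to finite state mean field games. \emph{Appl. Math. Optim.}, 81:253--300, 2020.
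\bibitem{Cellina} A.~Cellina. Approximation of set valued functions and fixed point theorems. \emph{Ann. Mat. Pura Appl.}, 82:17--24, 1969.
\bibitem{Coron} J.-M.~Coron. Global asymptotic stabilization for controllable systems without drift. \emph{Math. Control Signals Systems}, 5:295--312, 1992.
\bibitem{DFFN} J.~Dianetti, G.~Ferrari, M.~Fischer and M.~Nendel. A unifying framework for submodular mean field games. \emph{Math. Oper. Res.}, 48, 2023. arXiv:2201.07850.
\bibitem{DGG} J.~Doncel, N.~Gast and B.~Gaujal. Discrete mean field games: existence of equilibria and convergence. \emph{J. Dyn. Games}, 6, 2019. arXiv:1909.01209.
\bibitem{Frisch} J.~Frisch. Points de platitude d'un morphisme d'espaces analytiques complexes. \emph{Invent. Math.}, 4:118--138, 1967.
\bibitem{Glicksberg} I.~L.~Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proc. Amer. Math. Soc.}, 3:170--174, 1952.
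\bibitem{GMS} D.~A.~Gomes, J.~Mohr and R.~R.~Souza. Continuous time finite state mean field games. \emph{Appl. Math. Optim.}, 68:99--143, 2013.
\bibitem{GM} P.~J.~Graber and A.~R.~M\'esz\'aros. On some mean field games and master equations through the lens of conservation laws. arXiv:2208.10360.
\bibitem{Gueant} O.~Gu\'eant. Existence and uniqueness result for mean field games with congestion effect on graphs. \emph{Appl. Math. Optim.}, 72:291--303, 2015.
\bibitem{HRR} C.~Harris, P.~Reny and A.~Robson. The existence of subgame-perfect equilibrium in continuous games with almost perfect information: a case for public randomization. \emph{Econometrica}, 63:507--544, 1995.
\bibitem{HS} S.~Hart and D.~Schmeidler. Existence of correlated equilibria. \emph{Math. Oper. Res.}, 14:18--25, 1989.
\bibitem{HMC} M.~Huang, R.~P.~Malham\'e and P.~E.~Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6:221--252, 2006.
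\bibitem{Kurtz} T.~G.~Kurtz. Solutions of ordinary differential equations as limits of pure jump Markov processes. \emph{J. Appl. Probab.}, 7:49--58, 1970.
\bibitem{LL} J.-M.~Lasry and P.-L.~Lions. Mean field games. \emph{Jpn. J. Math.}, 2:229--260, 2007.
\bibitem{Neumann} B.~A.~Neumann. Stationary equilibria of mean field games with finite state and action space. \emph{Dyn. Games Appl.}, 10:845--871, 2020.
\bibitem{SZ} L.~K.~Simon and W.~R.~Zame. Discontinuous games and endogenous sharing rules. \emph{Econometrica}, 58:861--872, 1990.
\bibitem{Sontag} E.~D.~Sontag. Universal nonsingular controls. \emph{Systems Control Lett.}, 19:221--224, 1992.
\bibitem{Sussmann} H.~J.~Sussmann. Single-input observability of continuous-time systems. \emph{Math. Systems Theory}, 12:371--393, 1979.
\bibitem{SJ} H.~J.~Sussmann and V.~Jurdjevic. Controllability of nonlinear systems. \emph{J. Differential Equations}, 12:95--116, 1972.
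\end{thebibliography}

\end{document}
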